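# The Price of Mixture Evidence in Open-ended Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic discovery (Yang et al., 2026) certifies a generated claim once likelihood-ratio mixtures have excluded every state that violates it. We determine how many experiments this form of evidence can waste, compared with an arbitrary anytime-valid procedure. For $m$ states and error level $\delta\le 0.1$, let $\Lambda=\log(m/\delta)/\log(1/\delta)$. Mixtures over the model's own states lose a worst-case factor $\Theta(\Lambda)$, however their weights are chosen. Our main result is that, when experiments are drawn from a fixed allocation, mixing over arbitrary laws of the action–measurement pair reduces the factor to $\Theta(\sqrt\Lambda)$. For each benchmark procedure, a single mixture achieves this at all states and for all claims, with no regularity conditions on the observation laws. The matching lower bound uses one experiment and covers every test martingale that ignores the order of the observations.

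## 1 Introduction

A system that generates hypotheses from its own data needs evidence that stays valid whichever hypothesis comes next. Yang et al. (2026) obtain such evidence state by state. Each state of the world is tested by a likelihood-ratio mixture and is permanently discarded once that mixture reaches $1/\delta$. A claim is certified when it contains all surviving states. Their recovery theorem then bounds the number of experiments by a quantity that grows with $\log m$, where $m$ is the number of states. For a model with $d$ sign-valued coordinates, this is linear in $d$.

How much of this cost is necessary? There are three increasingly liberal ways to reduce it. *(1) Reweighting:* tune the mixture separately for each tested state. *(2) Leaving the model:* mix over alternatives that are not possible states. *(3) Leaving mixtures:* use any valid rule for discarding states.

Existing optimality theory does not separate these options. General martingales lose nothing (Ramdas et al., 2020), and for a fixed finite model the cost of the weights is negligible as $\delta\to0$. Discovery, however, operates at moderate $\delta$ with very many states, and it must exclude all counterexamples to a claim together.

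**Contributions.** We find the worst-case price of the first two options relative to the third, up to universal constants, for all $m\ge2$ and $\delta\le0.1$.

| Evidence | Experiments | Price |
|---|---|---|
| In-model mixtures | adaptive or fixed allocation | $\Theta(\Lambda)$ |
| Unrestricted mixtures | fixed allocation | $\Theta(\sqrt\Lambda)$ |

The first row is elementary. It shows that no choice of weights removes $\log m$ from the recovery bound of Yang et al. The second row is the main result. Theorem 2 converts any valid procedure with a fixed allocation into a mixture at a square-root cost, and Theorem 3 shows that this cost cannot be reduced.

## 2 Setup and Background

### 2.1 Problem Setting

**Model.** The state space $\Theta$ has $m\ge2$ elements and the action set is finite. Action $A_t$ yields a measurement $M_t\sim P_\theta(\cdot\mid A_t)$, and we put $X_t=(A_t,M_t)$. Under a *fixed allocation*, actions are drawn independently from one known distribution. The $X_t$ are then i.i.d. with a law $P_\theta$ on a measurable space $\mathcal X$. A model with one experiment is a special case. Throughout,
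$$0<\delta\le0.1,\qquad b=\log(1/\delta),\qquad \Lambda=\log(m/\delta)/b .$$

**Procedures.** A procedure $V$ consists of an experiment policy and nested version spaces $\Theta=V_0\supseteq V_1\supseteq\cdots$. The set $V_t$ depends on $X_1,\dots,X_t$ and possibly on an independent seed. The procedure is *valid* if
$$\mathbb P_\theta(\theta\in V_t\text{ for all }t)\ge1-\delta\quad\text{for every }\theta .$$
Any method that certifies a false claim with probability at most $\delta$ gives such a procedure, by intersecting the claims certified so far.

**Certification time.** For $\theta\in H\subsetneq\Theta$, let
$$T_V(\theta,H)=\inf\{t:\ \mathbb P_\theta(\varnothing\ne V_t\subseteq H)\ge1-2\delta\}.$$
Suppose an $n$-sample test distinguishes a state $\theta^\circ$ from every other state with both errors at most $\delta$. Keep $V_t=\Theta$, switching to $\{\theta^\circ\}$ at round $n$ if the test accepts. This procedure is valid, and
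$$T_V(\theta^\circ,\{\theta^\circ\})\le n.\tag{1}$$

### 2.2 Background

**Mixture evidence.** Write $Pf=\int f\,dP$. Under a fixed allocation, a *bet* against $\vartheta$ is a measurable $r:\mathcal X\to[0,\infty]$ with $P_\vartheta r\le1$. An *unrestricted mixture* chooses, for each $\vartheta$, a distribution $w_\vartheta$ over a jointly measurable family of bets, and sets
$$E_t(\vartheta)=\int\prod_{i\le t}r(X_i)\,w_\vartheta(dr),\qquad W_t=\Big\{\vartheta:\max_{s\le t}E_s(\vartheta)<1/\delta\Big\}.\tag{2}$$
We use $0\cdot\infty=0$. Each $E_t(\vartheta)$ is a nonnegative supermartingale under $\vartheta$, so $W$ is valid by Ville's inequality.

The mixture is *in-model* if every bet is a likelihood ratio $p_\theta/p_\vartheta$ with $\theta\in\Theta$. These mixtures are also valid under adaptive policies. They are the evidence used in the recovery theorem of Yang et al.

**Order invariance.** Let $\mathcal X$ be finite and let $P_\vartheta$ have full support. Consider any nonnegative $P_\vartheta$-martingale with $E_0=1$ such that $E_t$ is a symmetric function of $X_1,\dots,X_t$. The laws $E_t\cdot P_\vartheta^t$ are consistent and exchangeable, so de Finetti's theorem puts $E_t$ in the form (2).

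**Price.** The price of a class of mixtures is the infimum of all $\lambda$ with the following property. For every model with at most $m$ states and every valid $V$, some $W$ in the class satisfies $T_W(\theta,H)\le\lambda T_V(\theta,H)$ for all $\theta\in H\subsetneq\Theta$. In the fixed-allocation version, $V$ and $W$ use the same allocation.

## 3 In-model Evidence

**Theorem 1 (Limits of reweighting).**

(a) For every valid $V$, possibly adaptive, there is a policy under which the uniform in-model mixture satisfies $T_W(\theta,H)\le16\Lambda\,T_V(\theta,H)$ for all $\theta\in H\subsetneq\Theta$.

(b) For every integer $K\ge1$ there is a model with one experiment, at most $4^K$ states, all likelihood ratios in $[1/3,3]$, and a state $\theta^\circ$ with the following properties. Some valid $V$ has $T_V(\theta^\circ,\{\theta^\circ\})\le\lceil32b\rceil$. No in-model mixture certifies $\{\theta^\circ\}$ within $K$ rounds, on any data.

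*Proof.* (a) Run $L=\lceil15\Lambda\rceil$ independent copies of the policy of $V$ in rotation. This preserves a fixed allocation. Let $n=T_V(\theta,H)<\infty$ and $\vartheta\notin H$.

The event $V_n\subseteq H$ has probability at least $1-2\delta$ under $\theta$ and at most $\delta$ under $\vartheta$. The two laws of an $n$-round transcript, including the seed, therefore have Hellinger affinity at most $\sqrt\delta+\sqrt{2\delta}\le\delta^{1/10}$. Policy factors cancel in their likelihood ratio.

If $\vartheta\in W_{Ln}$, the likelihood ratio of $\theta$ to $\vartheta$ over all copies is below $m/\delta$. Markov's inequality for its inverse square root bounds the probability of this by $\sqrt{m/\delta}\,\delta^{L/10}\le\delta/m$. Sum over $\vartheta$, and add $\delta$ for the event $W_{Ln}=\varnothing$.

(b) Use the alphabet $\{0,1,\dots,2K\}$. State $\theta^\circ$ gives mass $1/4$ to $0$ and $3/(8K)$ to each other letter. For each $K$-subset $S\subset[2K]$, state $S$ gives mass $1/2$ to $0$, mass $3/(8K)$ to each letter of $S$, and mass $1/(8K)$ to each remaining letter.

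Threshold the frequency of $0$ at $3/8$. Hoeffding's inequality and (1) give the bound on $T_V$.

Given any $K$ observations, choose $S$ containing their nonzero letters. No state gives an observed letter more mass than $S$ does. Hence $E_t(S)\le1$ for all $t\le K$, whatever the weights. ∎

In (b), the information rate is $\frac38\log3-\frac14\log2>0.2$ and the log-likelihood increments are bounded by a constant. The recovery theorem of Yang et al. therefore gives $O(\log(m/\delta))$ rounds. Its dependence on $m$ is sharp for their evidence, although another procedure needs only $O(b)$ rounds.

## 4 Unrestricted Mixtures

### 4.1 Simulating an Arbitrary Procedure

**Theorem 2 (Square-root simulation).** Fix any finite-state model, any fixed allocation, and any valid procedure $V$ using that allocation. There is an unrestricted mixture $W$ such that
$$T_W(\theta,H)\le202\sqrt\Lambda\;T_V(\theta,H)\qquad\text{for all }\theta\in H\subsetneq\Theta .$$

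The proof is in Appendices A and B. The mixture depends on the model, $V$ and $\delta$. It does not depend on the true state, the claim or a horizon.

**Interpretation.** Suppose $V$ needs $n$ rounds and we allow $Ln$. If a false state survives the uniform in-model mixture, the data resemble a law within relative entropy about $\log(m/\delta)/(Ln)$ of that state. For such nearby laws, an $n$-sample test can be replaced by a mixture that earns about $Lb$ in log evidence and pays only about $\log(m/\delta)/L$ for not knowing which bet to use. Earnings exceed the payment once $L$ is of order $\sqrt\Lambda$.

### 4.2 A Matching Lower Bound

**Theorem 3 (No mixture does better).** There is a universal constant $C$ with the following property. For every integer $K\ge2$, there is a model with one experiment, at most $8^K$ states, full-support laws on a finite alphabet, and a state $\theta^\circ$ such that:

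(i) some valid $V$ has $T_V(\theta^\circ,\{\theta^\circ\})\le C(\sqrt{Kb}+b)$;

(ii) every unrestricted mixture has $\mathbb P_{\theta^\circ}\big(W_{\lfloor K/2\rfloor}\subseteq\{\theta^\circ\}\big)\le3\delta/2$, and hence $T_W(\theta^\circ,\{\theta^\circ\})>K/2$.

The proof is in Appendix C. Any single false state in this model can be excluded in $O(b)$ rounds. The difficulty is that, given the data, some false state resists all the bets placed against it.

The same gap occurs for Gaussian mixtures in a Gaussian model.

**Proposition 1 (Gaussian shifts).** Let $d\ge b$ and $N\ge1$ be integers, and put $a=\sqrt{2/(\pi N)}$. Let $\Theta=\{0\}\cup\{\pm a\}^d$ and $X_t\sim\mathcal N(\theta,I_d)$. Some valid $V$ has $T_V(0,\{0\})\le\lceil32N\sqrt{b/d}\,\rceil$. Every mixture over alternatives $\mathcal N(u,I_d)$, $u\in\mathbb R^d$, has $T_W(0,\{0\})>N$, even with state-dependent weights.

The proof is in Appendix D.

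**Corollary 1 (Prices).** For $m\ge2$ and $\delta\le0.1$, in-model mixtures have price $\Theta(\Lambda)$, under either adaptive policies or fixed allocations. Under fixed allocations, unrestricted mixtures have price $\Theta(\sqrt\Lambda)$.

*Proof.* Theorems 1(a) and 2 give the upper bounds. Each price is at least $1$: take a two-state model with distinct laws and a valid $V$ minimizing one certification time. This settles bounded $\Lambda$.

For $\Lambda$ above a large constant, take $K=\lfloor\log_4m\rfloor$ in Theorem 1(b) and $K=\lfloor\log_8m\rfloor$ in Theorem 3. Then $K\ge b$ and $K\asymp b\Lambda$. The resulting ratios are $\Omega(K/b)$ and $\Omega(\sqrt{K/b})$. ∎

### 4.3 Consequences for Discovery

**Abductive utility.** Yang et al. score a claim by the least background possibility among its states. In Theorem 1(b) or 3, give $\theta^\circ$ background possibility $1$ and all other states $0$. Only $\{\theta^\circ\}$ then has positive utility. The lower bounds therefore apply to $\varepsilon$-recovery for every $\varepsilon<1$, even if the generator proposes this claim in every round. With one experiment, no design rule can help. Both models satisfy their falsifiability, sub-Gaussian and non-starvation conditions.

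**Betting on the randomization.** With several actions, a bet in (2) has mean at most one over the action and the measurement jointly. Theorem 2 needs this freedom.

To see this, let the actions be $j\in[2K]$. State $\theta^\circ$ always returns $0$, and each $K$-subset $S$ is a state that returns $\mathbf 1\{j\notin S\}$. Then $\lceil\log_2(1/\delta)\rceil$ uniform actions certify $\{\theta^\circ\}$. Now require each bet to have mean at most one given the action. Under $\theta^\circ$, a state containing the first $K$ actions has $E_t(S)\le1$ for all $t\le K$, under any policy. The price then remains of order at least $\Lambda$. This is a version of a known limitation of likelihood methods in randomized designs (Robins and Ritov, 1997).

### 4.4 Related Work

**Possibilistic certification.** The setting and the in-model recovery bound are due to Yang et al. (2026), who build on the e-possibility of Martin (2026). They give no lower bound on the recovery time. Mixture martingales were developed by Robbins (1970). Theorem 1(a) is a standard Hellinger argument, and Theorem 1(b) is in the spirit of Bahadur's (1958) examples of maximum likelihood being misled.

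**Efficiency of e-processes.** Ramdas et al. (2020) show that admissible anytime-valid inference can be built from statewise martingales. Those martingales may depend on the order of the data, and Theorem 3 shows that this dependence is sometimes needed. Dunn et al. (2023) quantify the loss of split likelihood-ratio confidence sets for a Gaussian mean. Degenne and Serré (2026) characterize first-order rates for a fixed model as $\delta\to0$, a limit in which $\Lambda\to1$. We know of no earlier matching finite-sample bounds comparing all mixtures with all valid procedures.

**Techniques.** The proofs use several classical ideas: extracting one predictive distribution through the chain rule (as in Yang and Barron, 1999), the Donsker–Varadhan change of measure familiar from PAC-Bayes bounds, and the conditioning argument of Csiszár (1984). The lower bound exploits the difference between sampling with and without replacement that underlies finite de Finetti theorems (Diaconis and Freedman, 1980).

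## 5 Conclusion and limitation

For finite-state certification under a fixed allocation, leaving the model reduces the worst-case price of mixture evidence from $\Lambda$ to $\sqrt\Lambda$. Any further worst-case gain requires evidence outside the form (2).

The mixture in Theorem 2 comes from a minimax argument, and we do not give an efficient way to compute it. The square-root upper bound is not established for adaptive designs. Our bounds concern the time until a claim becomes certifiable, so the wait for a generator to propose it is additional.

# Supplements

We write $D$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version. The Donsker–Varadhan inequality states that $Qf\le D(Q\|P)+\log Pe^f$ for bounded $f$.

## A From a Test to a Mixture

For a distribution $w$ over bets and a sample size $N$, define
$$\Phi_w(\nu)=\log\int\exp\{N\,\nu(\log r)\}\,w(dr).$$
This is convex in $\nu$ and concave in $w$. At the empirical distribution of $N$ observations, it equals the logarithm of the mixture evidence.

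**Lemma 1.** Let $P$ be a law on $\mathcal X$, let $n,L\ge1$ be integers, and put $N=Ln$. Let $R\ge0$ and $0<\alpha<p<1$. Suppose $f:\mathcal X^n\to[0,1]$ is measurable and $P^nf\le\alpha$. Then there is a distribution $w$ over bets against $P$ such that every law $\nu$ with
$$nD(\nu\|P)\le R\quad\text{and}\quad\nu^nf\ge p$$
satisfies
$$\Phi_w(\nu)\ge L\,\mathrm{kl}(p,\alpha)-R-1 .$$
The bets are constant on the cells of one finite partition and have uniformly bounded logarithms.

*Proof.* Choose $\eta\in(0,p-\alpha)$ so small that
$$L\,\mathrm{kl}(p-\eta,\alpha)+N\log(1-\eta)\ge L\,\mathrm{kl}(p,\alpha)-1.\tag{3}$$

**Reduction to a finite alphabet.** Put $z=(R+1)/\eta$. Functions that depend only on the cells of their $n$ arguments, for some finite partition of $\mathcal X$, are dense in $L^1(P^n)$. So there is a finite partition into cells of positive $P$-mass for which the conditional expectation $\tilde f$ of $f$ satisfies $P^n|f-\tilde f|\le e^{-z}$.

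If $nD(\nu\|P)\le R$, then Donsker–Varadhan gives
$$z\,\nu^n|f-\tilde f|\le R+\log P^ne^{z|f-\tilde f|}\le R+e^zP^n|f-\tilde f|\le R+1 .$$
Thus $\nu^nf\ge p$ implies $\nu^n\tilde f\ge p-\eta$. Also $P^n\tilde f\le\alpha$, and passing to cells does not increase relative entropy.

We may therefore take $\mathcal X$ finite and $P$ strictly positive. It suffices to prove the bound on the compact set
$$\mathcal M=\{\nu:\ nD(\nu\|P)\le R,\ \nu^n\tilde f\ge p-\eta\},$$
which we may assume nonempty. We use bets from the compact set $\{r:r\ge\eta,\ Pr=1\}$.

**Minimax.** Let $\mu$ range over probability measures on $\mathcal M$. The map $(w,\mu)\mapsto\int\Phi_w\,d\mu$ is weakly continuous in each argument, concave in $w$ and affine in $\mu$. Both domains are convex and weakly compact. By the minimax theorem of Sion (1958), the maximum over $w$ and the minimum over $\mu$ can be exchanged. It is thus enough to find, for each $\mu$, a $w$ that achieves the bound on average over $\nu\sim\mu$.

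**Responding to $\mu$.** Draw $\nu\sim\mu$, and then draw $X_1,\dots,X_n$ i.i.d. from $\nu$. Let $Q_k$ be the conditional law of $X_{k+1}$ given $X_1,\dots,X_k$. The chain rule and data processing give
$$\sum_{k=0}^{n-1}\mathbb E\,D(Q_k\|P)=D\Big(\int\nu^n\,d\mu\,\Big\|\,P^n\Big)\ge\mathrm{kl}(p-\eta,\alpha).$$
Fix a $k$ whose term is at least $\mathrm{kl}(p-\eta,\alpha)/n$. Let $S=(X_1,\dots,X_k)$, with marginal law $\Pi=\int\nu^k\,d\mu$. Put
$$r_S=(1-\eta)\,Q_k/P+\eta,$$
and let $w$ be the law of $r_S$ under $\Pi$. By Donsker–Varadhan,
$$\Phi_w(\nu)\ge N\,\mathbb E_{S\sim\nu^k}\big[\nu(\log r_S)\big]-D(\nu^k\|\Pi).$$

Average over $\mu$. The first term becomes
$$N\,\mathbb E\log r_S(X_{k+1})\ge N\log(1-\eta)+N\,\mathbb E\,D(Q_k\|P).$$
The subtracted term becomes
$$\int D(\nu^k\|\Pi)\,d\mu=\int D(\nu^k\|P^k)\,d\mu-D(\Pi\|P^k)\le R .$$
The choice of $k$ and (3) complete the proof. ∎

## B Proof of Theorem 2

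### B.1 Constants

Set
$$s=\sqrt\Lambda,\quad J=\lceil s\rceil,\quad L=\lceil100s\rceil,\quad\ell=\log(2m/\delta),\quad R=2\ell/L .$$
Since $b\ge\log10$, we have $\ell\le\frac43bs^2$, and so $R\le0.03\,bs$.

For $\beta\ge\log10$,
$$\mathrm{kl}(\tfrac14,e^{-\beta})\ge\beta/25,\qquad\mathrm{kl}(\tfrac12,2e^{-\beta})\ge\beta/25.\tag{4}$$
Indeed, both left sides are nonnegative and convex in $\beta$ and vanish at $\log4$. Their ratios to $\beta$ therefore increase beyond $\log 4$. At $\beta=\log10$ they equal $0.0923\ldots$ and $0.2231\ldots$, whereas $\beta/25=0.0921\ldots$.

For $\beta\ge b$ we also have
$$L\beta/25-R-1\ \ge\ 3s\beta\ >\ \beta+\log\big(2(J+1)\big).\tag{5}$$
The first inequality uses $s\beta>2$. The second uses $\log(2(J+1))\le\log(6s)\le2s$.

### B.2 The mixture

Let $\tau_\vartheta\ge1$ be the round in which $V$ discards $\vartheta$, with $\tau_\vartheta=\infty$ if it never does. For $j\ge0$, define $f_{\vartheta,j}:\mathcal X^{2^j}\to[0,1]$ as the probability over the seed that
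$$2^{j-J}<\tau_\vartheta\le2^j .$$
Put
$$\alpha_{\vartheta,j}=\max\big\{P_\vartheta^{2^j}f_{\vartheta,j},\ \delta2^{-j-1}\big\}\le\delta .$$
Every positive integer lies in exactly $J$ of these windows. Validity of $V$ therefore gives $\sum_j\alpha_{\vartheta,j}\le(J+1)\delta$. The normalized weights $\omega_{\vartheta,j}=\alpha_{\vartheta,j}/\sum_i\alpha_{\vartheta,i}$ satisfy
$$\omega_{\vartheta,j}\ge\frac{\alpha_{\vartheta,j}}{(J+1)\delta}.\tag{6}$$

Apply Lemma 1 to $P_\vartheta$ and $f_{\vartheta,j}$ with $n=2^j$, $p=1/4$, $\alpha=\alpha_{\vartheta,j}$, and the $L$ and $R$ above. Call the resulting distribution $w_{\vartheta,j}$ and its evidence process $E^{(j)}_t(\vartheta)$. Define $W$ by the mixture
$$E_t(\vartheta)=\frac1{2m}\sum_{\theta'\in\Theta}\prod_{i\le t}\frac{p_{\theta'}(X_i)}{p_\vartheta(X_i)}+\frac12\sum_{j\ge0}\omega_{\vartheta,j}E_t^{(j)}(\vartheta).\tag{7}$$
Densities are taken with respect to $\sum_{\theta'}P_{\theta'}$, with $0/0=0$.

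### B.3 Reduction to one false state

Fix $\theta\in H\subsetneq\Theta$ with $T_V(\theta,H)<\infty$. Let $n=2^j$ be the least power of two that is at least $T_V(\theta,H)$. Put $N=Ln$, so that $N\le202\,s\,T_V(\theta,H)$.

Let $g:\mathcal X^n\to[0,1]$ be the probability over the seed that $V_n\not\subseteq H$. Nestedness gives $P_\theta^ng\le2\delta$. Apply Lemma 1 to $P_\theta$ and $g$ with $p=1/2$ and $\alpha=2\delta$. This gives a distribution $w'$ and an evidence process $E'_t$, which are used only in the analysis. By Markov's inequality,
$$\mathbb P_\theta(E'_N\ge2/\delta)\le\delta/2.$$

For $\vartheta\notin H$, let
$$B_\vartheta=\{E_N(\vartheta)<1/\delta,\ E'_N<2/\delta\}.$$
We show below that
$$\mathbb P_\theta(B_\vartheta)\le e^{-\ell}=\delta/(2m).\tag{8}$$
A union bound then gives $\mathbb P_\theta(W_N\not\subseteq H)\le\delta$. Validity gives $\mathbb P_\theta(W_N=\varnothing)\le\delta$. Hence $T_W(\theta,H)\le N$, which is the theorem.

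### B.4 Proof of (8)

Suppose $\mathbb P_\theta(B_\vartheta)>e^{-\ell}$. Let $Q$ be $P_\theta^N$ conditioned on $B_\vartheta$. The event is symmetric in the observations, so all one-coordinate marginals of $Q$ equal a single law $\nu$.

**The law $\nu$ is close to both states.** Relative entropy with respect to a product measure is superadditive, so
$$ND(\nu\|P_\theta)\le D(Q\|P_\theta^N)=-\log\mathbb P_\theta(B_\vartheta)<\ell.$$

On $B_\vartheta$, the term $\theta'=\theta$ in (7) gives $\sum_{i\le N}\log(p_\theta/p_\vartheta)(X_i)<\ell$. In particular, both densities are positive $\nu$-almost surely. The negative part of $\log(p_\theta/p_\vartheta)$ is at most $p_\vartheta/p_\theta$, which is $\nu$-integrable because $d\nu/dP_\theta\le e^\ell$. We may therefore take $Q$-expectations to obtain $N\nu(\log(p_\theta/p_\vartheta))\le\ell$. Consequently
$$ND(\nu\|P_\vartheta)=ND(\nu\|P_\theta)+N\nu\big(\log(p_\theta/p_\vartheta)\big)\le2\ell .$$
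Dividing by $L$ gives
$$nD(\nu\|P_\theta)\le R,\qquad nD(\nu\|P_\vartheta)\le R.\tag{9}$$

We now run $V$ on $n$ independent draws from $\nu$ and bound the probabilities of three events.

**Failure to shrink into $H$.** The empirical distribution has mean $\nu$ under $Q$. Jensen's inequality gives
$$\Phi_{w'}(\nu)\le\mathbb E_Q\log E'_N\le b+\log2 .$$
If $\nu^ng\ge1/2$, then Lemma 1 with (9), (4) and (5) gives $\Phi_{w'}(\nu)>b+\log2$. Therefore $\nu^ng<1/2$.

**Late exclusion of $\vartheta$.** Put $\beta=\log(1/\alpha_{\vartheta,j})\ge b$. On $B_\vartheta$, (6) and (7) give $E_N^{(j)}(\vartheta)<2(J+1)/\alpha_{\vartheta,j}$. By Jensen's inequality,
$$\Phi_{w_{\vartheta,j}}(\nu)\le\beta+\log\big(2(J+1)\big).$$
If $\nu^nf_{\vartheta,j}\ge1/4$, then Lemma 1 with (9), (4) and (5) contradicts this bound. Therefore $\nu^nf_{\vartheta,j}<1/4$.

**Early exclusion of $\vartheta$.** Let $h$ be the probability over the seed that $\tau_\vartheta\le n2^{-J}$. It depends only on the first $\lfloor n2^{-J}\rfloor$ observations, and $P_\vartheta^nh\le\delta$. If $\nu^nh\ge1/4$, then data processing, (4) and (9) give
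$$b/25\le\mathrm{kl}(\tfrac14,\delta)\le n2^{-J}D(\nu\|P_\vartheta)\le R2^{-J}\le0.03\,b,$$
which is false. Therefore $\nu^nh<1/4$.

The three bounds add to $\nu^n(g+f_{\vartheta,j}+h)<1$. But $\vartheta\notin H$, so for every sample and seed, either $V_n\not\subseteq H$ or $\tau_\vartheta\le n$. Thus $g+f_{\vartheta,j}+h\ge1$ everywhere. This contradiction proves (8). ∎

## C Proof of Theorem 3

**The model.** Let $U$ be the uniform law on $[2K]$, and set $P_{\theta^\circ}=U$. For every multiset $c$ of $K$ letters, let $U_c$ be its empirical distribution, and add a state with law
$$P_c=\tfrac12U_c+\tfrac12U.$$
There are $1+\binom{3K-1}{K}\le8^K$ states. Since $U_c$ is supported on at most half the alphabet, $\mathrm{TV}(P_c,U)\ge1/4$.

**Part (i).** Diakonikolas et al. (2018, Theorem 2 of the arXiv version) prove the following. The uniform law on $k$ letters can be tested against all laws at total variation distance at least $\varepsilon$, with both errors at most $\delta$, from $O((\sqrt{kb}+b)/\varepsilon^2)$ samples. Take $k=2K$ and $\varepsilon=1/4$, and apply (1).

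**A coupling for part (ii).** Put $N=\lfloor K/2\rfloor$. Draw $Y_1,\dots,Y_K$ i.i.d. from $U$, and let $c$ be their multiset. Independently for each $i$, let $X_i=Y_i$ with probability $1/2$, and otherwise let $X_i$ be a fresh draw from $U$. The $X_i$ are i.i.d. from $P_{\theta^\circ}$. It therefore suffices to prove that, for every value of $c$,
$$\mathbb P\Big(\max_{t\le N}E_t(c)\ge1/\delta\ \Big|\ c\Big)\le3\delta/2.\tag{10}$$
Condition on $c$ from now on. The $Y_i$ are then drawn from $c$ without replacement. Let $\mathcal F_t$ be generated by $(Y_i,X_i)_{i\le t}$.

**One bet.** Fix a bet $r$ against $P_c$. It is finite because $P_c$ has full support. Adding $1-P_cr$ to it only increases the evidence, so assume $P_cr=1$. Put
$$\bar r(y)=\tfrac12r(y)+\tfrac12Ur>0 .$$
The values of $\bar r$ over the multiset $c$ sum to $K$. Define
$$Z_t=\prod_{i\le t}\bar r(Y_i),\qquad S_t=\sum_{i\le t}\big(\bar r(Y_i)-1\big),\qquad F_t=\prod_{i\le t}\frac{r(X_i)}{\bar r(Y_i)}.$$
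After $t$ draws, the remaining values of $\bar r$ sum to $K-t-S_t$. Hence
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]=Z_t-\frac{Z_tS_t}{K-t}.$$

Since $x\le e^{x-1}$, we have $Z_t\le e^{S_t}$. The drift is positive only when $S_t<0$, and in that case $-Z_tS_t\le|S_t|e^{-|S_t|}<1/2$. For $t<N$ we have $K-t\ge K/2$, so
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+1/K .$$

The factor $r(X_{t+1})/\bar r(Y_{t+1})$ has mean one given $\mathcal F_t$ and $Y_{t+1}$. It follows that
$$G_t^r=F_t\Big(Z_t+\frac{N-t}{K}\Big),\qquad0\le t\le N,$$
is a nonnegative supermartingale. It satisfies $G_0^r\le3/2$ and $G_t^r\ge F_tZ_t=\prod_{i\le t}r(X_i)$.

**Mixing.** The filtration does not depend on $r$. By Tonelli's theorem, $\int G_t^r\,w_c(dr)$ is a nonnegative supermartingale that starts at most at $3/2$ and dominates $E_t(c)$. Ville's inequality gives (10).

Finally, $W_t$ is nested and $3\delta/2<1-2\delta$. Hence $T_W(\theta^\circ,\{\theta^\circ\})\ge N+1>K/2$. ∎

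## D Proof of Proposition 1

**The benchmark.** Let $\chi$ be chi-square with $d$ degrees of freedom and noncentrality $\lambda$. Birgé (2001, Lemma 8.1) shows that each of the events
$$\chi\ge d+\lambda+2\sqrt{(d+2\lambda)b}+2b,\qquad\chi\le d+\lambda-2\sqrt{(d+2\lambda)b}$$
has probability at most $e^{-b}$.

Take $n=\lceil32N\sqrt{b/d}\,\rceil$, and accept the state $0$ when $n\|\bar X_n\|^2<d+2\sqrt{db}+2b$. Under any other state,
$$\lambda=nda^2\ge20\sqrt{db}\ge8\sqrt{db}+12b.$$
Since $2\sqrt{(d+2\lambda)b}\le2\sqrt{db}+\lambda/2+4b$, both errors are at most $\delta$. Now apply (1).

**The mixtures.** We use the following case of Hargé's (2004) inequality. If $G$ is standard Gaussian, $\mathcal K$ is convex with positive measure, and $\psi\ge0$ is convex, then
$$\mathbb E\big[\psi\big(G-\mathbb E[G\mid G\in\mathcal K]\big)\ \big|\ G\in\mathcal K\big]\le\mathbb E\,\psi(G).$$

Under the state $0$, condition on the sign vector $\sigma$ of $\sum_{i\le N}X_i$. This restricts $(X_1,\dots,X_N)$ to a convex cone and gives each $X_i$ the mean $\vartheta=a\sigma$. In terms of the residuals $\xi_i=X_i-\vartheta$,
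$$\Psi(\xi):=\max_{t\le N}\log E_t(\vartheta)=\max_{t\le N}\log\int\exp\Big\{\sum_{i\le t}\langle u-\vartheta,\xi_i\rangle-\tfrac t2\|u-\vartheta\|^2\Big\}\,w_\vartheta(du).$$
This function is finite and convex.

For standard Gaussian residuals, Ville's inequality gives $\mathbb P(\Psi\ge x)\le e^{-x}$. Apply Hargé's inequality with $\psi=(\Psi-b+1)_+$ to get
$$\mathbb P_0(\vartheta\notin W_N\mid\sigma)\le\mathbb E_0[\psi\mid\sigma]\le\int_{b-1}^\infty e^{-x}\,dx=e\delta .$$
Thus $\mathbb P_0(W_N\subseteq\{0\})\le e\delta<1-2\delta$. Nestedness gives $T_W(0,\{0\})>N$. ∎
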